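# Continuous Codebook Learning Pays for the Ambient Dimension: A Topological Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal vector quantization (VQ) codebook uses all of its codewords and adapts to the intrinsic dimension of the features. We ask how much of this survives, in the worst case, when a codebook of size $K$ must be a deterministic, continuous function of a nonatomic feature distribution on $[-1,1]^d$. First, if $K\le d-2$, every such rule encodes some circle with a single codeword. Second, for features in an unknown $t$-dimensional subspace, $2\le t\le d$, there is a threshold at $K\asymp td$. The best worst-case squared error is $\Theta(d)$ for $K\le td/32$, as for a one-word codebook, and is the optimal $\Theta(dK^{-2/t})$ for $K\ge Ctd$. Third, for $2m\le K\le md/8$, the best worst-case error ratio against optimal $m$-word codebooks is $\min\{m,md/K\}^2$, up to a factor $O(\log^5(2m))$. For large $m$, a constant ratio therefore requires $\log_2d-O(1)$ extra bits per token. When $d$ is sufficiently large in terms of $m$, $\log_2 d$ extra bits suffice.

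## 1 Introduction

A recent study of visual tokenizers argues that minimizing quantization error is the key to stable training, and that VQ is intrinsically stronger than product and scalar quantization (Fang et al., 2026). Two results support this view. An error-minimizing codebook is fully utilized (their Proposition 4). For features in a $t$-dimensional subspace and $K\ge2^t$, its error is at most $8dt/K^{2/t}$ (their Proposition 3).

Both results select a codebook for one fixed distribution. In a tokenizer, however, the feature distribution moves with the encoder. A minimal form of stability is that a small change in the distribution causes only a small change in the codebook. In this paper, we determine how far the two results extend to rules with this property.

First, we examine utilization. With at most $d-2$ codewords, every stable rule collapses completely on the uniform distribution of some circle.

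Second, we examine low-dimensional features. For $2\le t\le d$, a stable rule cannot improve on the order of the trivial worst-case error until it has about $td$ codewords. Beyond that point, stability costs only a constant factor.

Third, we examine general nonatomic distributions. Here the overhead is multiplicative: competing with the best codebook of a large size $m$ within a constant factor requires $\Omega(md)$ codewords.

The main contributions are:

1. **Lower bounds that grow with the dimension.** One construction, a union of circles in adversarially chosen planes, gives all three obstructions.
2. **Stable rules that match them.** We locate the subspace threshold up to absolute constants. For $2m\le K\le md/8$, we determine the tradeoff between size and error up to logarithms in $m$, with no loss in $d$.

## 2 Background

### 2.1 Vector Quantization

Let $\Omega=[-1,1]^d$. Let $\mathcal P$ be the nonatomic probability measures on $\Omega$ with the weak topology, which is the topology of the Wasserstein distance $W_2$. Define

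$$\mathcal E(P,\phi)=\int \operatorname{dist}(x,\phi)^2\,dP(x),\qquad \mathcal E^*(P,m)=\min_{|\phi|\le m}\mathcal E(P,\phi).$$

The function $\mathcal E^*(\cdot,m)$ is positive and continuous on $\mathcal P$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. Balls $B(x,r)$ are closed, and $\Delta(S)$ is the probability simplex on a finite set $S$.

### 2.2 Continuity in Clustering and Approximation

The closest earlier work concerns Lipschitz retractions from $n$-point sets to $k$-point sets. Akofor & Kovalev (2020) used the topology of finite subsets of a fixed circle to prove a lower bound of order $k$ on the Lipschitz constant. Kovalev (2026) sharpened that bound. The fixed-circle obstruction does not grow with the ambient dimension, and it compares the output with the best set of the same size. We allow a much larger output and obtain our obstruction from the space of all planes that can carry the circle. We know of no earlier bound on the codebook overhead that grows with $d$.

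Van der Hoog et al. (2018) study planar $k$-centers that move continuously along a given trajectory, and obtain ratio at most 2. Their solutions may depend on the trajectory, whereas ours depend only on the current input.

Borsuk–Ulam lower bounds for continuous approximation appear in DeVore et al. (1989). Adams et al. (2020) connect such theorems with trigonometric moments of finitely supported measures.

Our upper bounds borrow selection by partitions of unity (Michael, 1956), filtering of fractional solutions (Lin & Vitter, 1992), and clustering from linear sketches (Gribonval et al., 2021). They also use recovery of positive semidefinite matrices (Kabanava et al., 2016) and polynomial smoothing on spheres (Newman & Shapiro, 1964).

### 2.3 Three Classical Tools

The first tool is a Borsuk–Ulam theorem for products (cf. Fadell & Husseini, 1988). Let $\mathbb S$ be the unit sphere of $\mathbb C^n$.

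**Lemma 1.** *Let $f_{b,j}:\mathbb S^\ell\to\mathbb C$ be continuous, for $1\le b\le\ell$ and $1\le j\le n-1$. Suppose there are integers $k_{b,j}\ge1$ with*
$$f_{b,j}(\zeta_1w_1,\dots,\zeta_\ell w_\ell)=\zeta_b^{k_{b,j}}f_{b,j}(w)$$
*for all unit complex numbers $\zeta_1,\dots,\zeta_\ell$. Then the $f_{b,j}$ have a common zero.*

Indeed, these functions form a section of a sum of line bundles over $(\mathbb{CP}^{n-1})^\ell$. Its Euler class is $\pm\prod_{b,j}k_{b,j}\prod_bx_b^{n-1}$, which is nonzero in $\mathbb Z[x_1,\dots,x_\ell]/(x_1^n,\dots,x_\ell^n)$.

The second tool is the $M^*$ bound (Vershynin, 2018, Theorem 9.4.2, applied to $T-T$).

**Lemma 2.** *Let $T$ be a bounded subset of a finite-dimensional Euclidean space, with Gaussian width $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$. For each $s\ge1$ there is a linear map $G$ into $\mathbb R^s$ such that $\|x-x'\|\le Cw(T)/\sqrt s$ whenever $x,x'\in T$ and $Gx=Gx'$.*

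The third tool is a continuous form of Carathéodory's theorem.

**Lemma 3.** *For finite $S$ and linear $G:\mathbb R^S\to\mathbb R^s$, there is a continuous $\sigma:\Delta(S)\to\Delta(S)$ with $G\sigma(\mu)=G\mu$ and $|\operatorname{supp}\sigma(\mu)|\le s+1$.*

To construct $\sigma$, triangulate the polytope $G\Delta(S)$ using only its vertices. Choose a preimage in $S$ for each vertex, and take the barycentric coordinates of $G\mu$.

## 3 On the Stability of Codebook Learning

**Challenges.** Requiring each indexed code vector to move continuously creates obstructions that concern only the indices. For example, two clusters can trade places. An intrinsic notion of stability should allow codewords to merge, split, appear and disappear.

**Solutions.** We represent a codebook by a measure.

**Definition 1.** *A stable $K$-rule is a weakly continuous map $P\mapsto\nu_P$ from $\mathcal P$ to probability measures on $\mathbb R^d$ supported on at most $K$ points. Its codebook is $\phi_P=\operatorname{supp}\nu_P$.*

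No modulus of continuity is imposed. The definition covers $K$ continuously varying code vectors, by giving each weight $1/K$. An example is a fixed number of gradient steps on a smooth expected loss from a fixed initialization. It also covers every $K$-word quantizer for which the law of the quantized feature varies continuously with $P$.

## 4 A Topological Perspective

### 4.1 Codebook Utilization

**Proposition 1.** *Let $d\ge3$ and fix a stable $K$-rule.*

*(a) Let $0<R\le\sqrt d/4$, and let $o_1,\dots,o_\ell\in[-\frac12,\frac12]^d$ have mutual distances at least $4R$. There are circles in $\Omega$ of radius $R$, centered at these points, with the following property. If $P$ is uniform on their union, then all but at most $4K/d$ of the circles are at distance at least $R$ from $\phi_P$.*

*(b) If $K\le d-2$, there is a circle centered at the origin, with uniform distribution $P$, such that every codeword of $\phi_P$ is orthogonal to the plane of the circle.*

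The proof is in Appendix A. In case (b), each codeword is equidistant from all points of the circle. Nearest-neighbor encoding with a fixed tie-breaking order therefore uses one codeword.

### 4.2 Low-Dimensional Features

**Definition 2.** *Let $\mathcal P_t\subset\mathcal P$ consist of the distributions supported in some $t$-dimensional linear subspace. The stable minimax error is*
$$\mathcal E^{\rm st}(K,t,d)=\inf_{\text{stable }K\text{-rules}}\ \sup_{P\in\mathcal P_t}\mathcal E(P,\phi_P).$$

**Proposition 2.** *Let $2\le t\le d$.*

*(a) If $K\le td/32$, then $cd\le\mathcal E^{\rm st}(K,t,d)\le d$.*

*(b) If $K\ge Ctd$, then $cdK^{-2/t}\le\mathcal E^{\rm st}(K,t,d)\le CdK^{-2/t}$.*

The proof is in Appendix B. Across the threshold, a constant-factor increase in $K$ reduces the error by a factor of order $(td)^{2/t}$. This factor tends to infinity when $t=o(\log d)$. For planar features and $K=\lfloor d/16\rfloor\ge4$, optimal codebooks have error $O(1)$, while every stable rule has worst-case error $\Omega(d)$.

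### 4.3 The Rate Cost for General Features

**Definition 3.** *The stable error ratio is*
$$\rho(m,K,d)=\inf_{\text{stable }K\text{-rules}}\ \sup_{P\in\mathcal P}\frac{\mathcal E(P,\phi_P)}{\mathcal E^*(P,m)}.$$

**Proposition 3.** *Put $\Gamma=\min\{m,md/K\}$.*

*(a) If $d\ge3$ and $K\le md/8$, then $\rho(m,K,d)\ge c\,\Gamma^2$.*

*(b) If $K\ge2m$, then $\rho(m,K,d)\le C(1+\Gamma)^2\log^5(2m)$. The logarithmic factor can be dropped if $K\le d$ or $d\ge(Cm)^{6m}$.*

*(c) If $0<\varepsilon\le1$ and $K\ge Cm^{1+\varepsilon}d\log^2(2m)$, then $\rho(m,K,d)\le C/\varepsilon$.*

The proof is in Appendix C. The distributions used in (a) are uniform on compact one-dimensional manifolds. Thus the additive overhead for subspaces becomes multiplicative already for unions of circles. In terms of the token rate $\log_2K$, we obtain the following.

**Finding 1.** *Let $d\ge3$ and $1\le\rho_0<cm^2$. A stable rule with ratio $\rho_0$ against $m$-word codebooks needs at least*
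$$\log_2m+\log_2d-\tfrac12\log_2\rho_0-C$$
*bits per token. If $d\ge(Cm)^{6m}$, then $\log_2m+\log_2d$ bits suffice for an absolute constant ratio.*

## 5 Conclusion

Full utilization and adaptation to intrinsic dimension are properties of individually optimized codebooks. Once codebooks must vary continuously, the ambient dimension enters the worst-case codebook size. It enters additively, as $td$, for subspaces of dimension $t\ge2$, and multiplicatively, as $md$, for constant-ratio guarantees on general distributions. Appendix D states the remaining gaps.

## References

- H. Adams, J. Bush, F. Frick. Metric thickenings, Borsuk–Ulam theorems, and orbitopes. *Mathematika*, 2020.
- E. Akofor, L. Kovalev. Growth rate of Lipschitz constants for retractions between finite subset spaces. arXiv:2005.13579, 2020.
- R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
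- E. Fadell, S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory Dynam. Systems*, 1988.
- X. Fang, W. Mou, Y. Yuan, D. Kong, T. Rudner. A unified rate-distortion perspective on vector, product, and scalar quantization. arXiv:2609.02107, 2026. Proposition numbers above follow the version titled *A Unifying View of Vector, Product and Scalar Quantization: An Information-Theoretic Perspective*.
- R. Gribonval, G. Blanchard, N. Keriven, Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. *Math. Stat. Learn.*, 2021.
- I. van der Hoog, M. van Kreveld, W. Meulemans, K. Verbeek, J. Wulms. Topological stability of kinetic $k$-centers. arXiv:1810.00794, 2018.
- M. Kabanava, R. Kueng, H. Rauhut, U. Terstiege. Stable low-rank matrix recovery via null space properties. *Inf. Inference*, 2016.
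- L. Kovalev. Lipschitz clustering in normed spaces and barycentric spaces. arXiv:2610.31555, 2026.
- J.-H. Lin, J. Vitter. $\epsilon$-approximations with minimum packing constraint violation. *STOC*, 1992.
- E. Michael. Continuous selections I. *Ann. of Math.*, 1956.
- D. Newman, H. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, 1964.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Appendix

## A Proof of Proposition 1

*Part (a).* We parametrize the circles, and then use Lemma 1 to cancel the angular moments of the nearby codewords.

Let $n=\lceil d/2\rceil$, so that $n-1\ge d/4$. Let $W\subset\mathbb C^d$ be the $n$-dimensional space of vectors $(p(1),\dots,p(d))$, where $p$ is a complex polynomial of degree less than $n$. A nonzero vector in $W$ has more than $d/2$ nonzero coordinates. By compactness, there is $\tau>0$ such that every unit vector $w\in W$ has more than $d/2$ coordinates of modulus at least $\tau$.

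Rescale the vector $(w_i/\max\{|w_i|,\tau\})_i$ to have length $\sqrt2$, and call it $a(w)$. Then $a$ is continuous and
$$a(\zeta w)=\zeta a(w)\quad(|\zeta|=1),\qquad \|a(w)\|_\infty\le2/\sqrt d.$$

Given unit vectors $w=(w_1,\dots,w_\ell)$ of $W$, write $a_b=a(w_b)$. Let $P_w$ be the equal mixture of the laws of
$$o_b+R\operatorname{Re}(Z\overline{a_b}),\qquad 1\le b\le \ell,$$
where $Z$ is uniform on the unit circle of $\mathbb C$. These curves lie in $\Omega$. Their parametrizations are at most two-to-one, so $P_w\in\mathcal P$. The map $w\mapsto P_w$ is continuous and is unchanged when any $w_b$ is multiplied by a unit complex number.

Write $x\cdot y=\sum_ix_iy_i$, without conjugation, and put
$$\pi_b(x)=a_b\cdot(x-o_b),\qquad \chi_b(x)=(2R-|x-o_b|)_+.$$
Let $\lambda_b$ be the image of the measure $\chi_b|\pi_b|\,\nu_{P_w}$ under $x\mapsto\pi_b(x)/|\pi_b(x)|$. Define
$$f_{b,j}(w)=\int z^j\,d\lambda_b(z)\quad(1\le j\le n-2),\qquad f_{b,n-1}(w)=a_b\cdot a_b.$$
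The integrand $\chi_b|\pi_b|(\pi_b/|\pi_b|)^j$, extended by zero, is bounded and jointly continuous in $(w,x)$. Hence all $f_{b,j}$ are continuous. They satisfy the hypothesis of Lemma 1 with exponents $1,\dots,n-2$ and $2$. Fix a common zero.

Since $a_b\cdot a_b=0$ and $|a_b|^2=2$, the vectors $\operatorname{Re}a_b$ and $\operatorname{Im}a_b$ are orthonormal. Each curve is therefore a circle of radius $R$.

If $\lambda_b\ne0$, it has at least $n-1$ atoms. Otherwise, the polynomial $\prod_i(1-z/z_i)$, taken over its atoms, would have degree at most $n-2$. It would vanish on the support and yet integrate to the total mass of $\lambda_b$.

The sets $\{\chi_b>0\}$ are disjoint, so at most $K/(n-1)\le4K/d$ indices have $\lambda_b\ne0$. For any other $b$, each codeword $x$ satisfies $|x-o_b|\ge2R$ or $\pi_b(x)=0$. In the second case, $x-o_b$ is orthogonal to the plane of circle $b$. In both cases, $x$ is at distance at least $R$ from that circle.

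*Part (b).* Repeat the argument with $\ell=1$, $o_1=0$, $R=\frac12$, $W=\mathbb C^d$, $n=d$, $a(w)=\sqrt2w$ and $\chi_1(x)=1/(1+|x|)$. A nonzero $\lambda_1$ would have at least $d-1>K$ atoms. Thus $\pi_1$ vanishes on the whole codebook. $\square$

## B Proof of Proposition 2

### B.1 Lower Bounds

A ball of radius $\sqrt d/9$ in $\mathbb R^d$ has volume at most $(2\pi e/81)^{d/2}\le2^{-d}$. Hence $[-\frac12,\frac12]^d$ contains $2^d$ points, including the origin, at mutual distances at least $\sqrt d/9$.

In part (a), the condition $1\le K\le td/32$ forces $d\ge3$. Apply Proposition 1(a) with $o_1=0$, $R=\sqrt d/36$ and $\ell=\lfloor(t+1)/3\rfloor\ge t/4$. The circles span a subspace of dimension at most $3\ell-1\le t$. At most $4K/d\le\ell/2$ of them are exceptional, so the error is at least $R^2/2$. The codebook $\{0\}$ gives the upper bound $d$.

For the lower bound in (b), repeat each coordinate of a uniform point of $[-1,1]^t$ exactly $\lfloor d/t\rfloor$ times and pad with zeros. By the same volume estimate, $K$ balls of radius $\frac29\sqrt t\,K^{-1/t}$ cover at most half of $[-1,1]^t$. Every $K$-word codebook therefore has error at least $c\lfloor d/t\rfloor tK^{-2/t}\ge c'dK^{-2/t}$.

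### B.2 Upper Bound

**Lemma 4.** *Let $N\ge2$. If two probability measures on the unit ball of $\mathbb R^t$ have equal moments up to degree $(t+2)N$, their $W_2$ distance is at most $26/N$.*

*Proof.* Lift both measures to $S^t$ by $x\mapsto(x,\pm\sqrt{1-|x|^2})$, with a fair sign. The lifts have equal moments up to the same degree. Let
$$F(\theta)=\left(\frac{\sin(N\theta/2)}{N\sin(\theta/2)}\right)^2,$$
a polynomial of degree $N-1$ in $\cos\theta$. Move each point of $S^t$ to a random point with density proportional to $F(\theta)^{t+2}$, where $\theta$ is the angle moved. Equality of moments implies that both lifts are carried to the same distribution.

Put $a=\pi/N$. We have $F\ge4/\pi^2$ on $[0,a]$ and $F\le(a/\theta)^2$ on $(0,\pi]$. Since $\sin\theta\ge2\theta/\pi$ on $[0,a]$ and $8/\pi^3>1/4$,
$$\int_0^a F^{t+2}\sin^{t-1}\theta\,d\theta\ge\frac{a^t}{4^{t+2}t},\qquad
\int_{4a\le\theta\le\pi}\theta^2F^{t+2}\sin^{t-1}\theta\,d\theta\le\frac{a^{t+2}}{4^{t+2}(t+2)}.$$
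Thus $\mathbb E\theta^2\le17a^2$, and the lifts are within $2\sqrt{17}\,a\le26/N$ of each other. Projecting back does not increase distances. $\square$

The next lemma, rescaled by $\sqrt d$, gives the upper bound in Proposition 2(b).

**Lemma 5.** *Let $1\le t\le d$ and $K\ge Ctd$. There is a continuous map $P\mapsto\nu_P$, from all probability measures on the unit ball of $\mathbb R^d$ to those supported on at most $K$ points, with $W_2(P,\nu_P)\le CK^{-1/t}$ whenever $P$ is supported in a $t$-dimensional subspace.*

*Proof.* We find a short list of statistics that determines both the subspace and the moments within it. We then preserve this list using Lemma 3.

*Determining the subspace.* The nuclear-norm unit ball of symmetric $d\times d$ matrices has Gaussian width $O(\sqrt d)$. By Lemma 2, there are $O(td)$ linear functionals on whose common kernel
$$\|H\|_F\le\|H\|_*/(3\sqrt t).$$
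Add the trace to this list. Suppose the functionals agree on $\Sigma,\Sigma'\succeq0$, where $\operatorname{rank}\Sigma\le t$. Then $H=\Sigma'-\Sigma$ has trace zero and at most $t$ negative eigenvalues. So $\|H\|_*\le2\sqrt t\|H\|_F$, which forces $H=0$.

Apply these functionals to second-moment matrices. If $P$ is supported in a $t$-dimensional subspace $V$, then so is every probability measure $P'$ with the same statistics.

*Determining the moments.* Fix $N\ge2$, and put $q=(t+2)N$ and $n=\binom{q+t}{t}\le(11N)^t$. Consider the vectors of all moments up to degree $q$ of compactly supported signed measures on $t$-dimensional subspaces. They lie in the image of a polynomial map $\Phi$ on $\mathbb R^{dt+n}$, whose arguments are a basis of the subspace and the moments in that basis.

Almost every linear map $G$ into $\mathbb R^{dt+n+1}$ annihilates no nonzero vector in this image. Indeed, the pairs $(p,G)$ with $\Phi(p)\ne0$ and $G\Phi(p)=0$ form a manifold of codimension $dt+n+1$. Its projection onto the space of maps $G$ therefore has measure zero.

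Together, the two lists give a polynomial map $\Psi:\mathbb R^d\to\mathbb R^s$ with $s+1\le C_0td+(11N)^t$. Suppose $P$ is supported in a $t$-dimensional subspace and $\int\Psi\,dP'=\int\Psi\,dP$. Then $P'$ lies in that subspace and has the same moments up to degree $q$. Lemma 4 gives $W_2(P,P')\le26/N$.

*Selecting the codebook.* The measures $P$ under consideration form a weakly compact set. So there is $\eta>0$ such that agreement of $\int\Psi$ within $\eta$ implies $W_2(P,P')\le27/N$. A partition of unity over a sufficiently fine finite net $S$ maps $P$ continuously to some $\mu_P\in\Delta(S)$ while changing $\int\Psi$ by at most $\eta$. Apply Lemma 3 to $\mu\mapsto\int\Psi\,d\mu$, and set $\nu_P=\sigma(\mu_P)$.

For $K\ge2C_0td$, take $N=\lfloor(K/2)^{1/t}/11\rfloor$. If $N\ge2$, this proves the claim. Otherwise $K^{1/t}<44$, and $\nu_P=\delta_0$ suffices. $\square$

## C Proof of Proposition 3

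### C.1 Lower Bound

Apply Proposition 1(a) with $\ell=\lceil8K/d\rceil\le m$ and any sufficiently small $R$. The rule has error at least $R^2/2$. Placing $\lfloor m/\ell\rfloor\ge m/(2\ell)$ equally spaced codewords on each circle gives
$$\mathcal E^*(P,m)\le(2\pi R\ell/m)^2.$$
Since $\ell\le9\max\{1,K/d\}$, the ratio is at least $c\,\Gamma^2$. $\square$

### C.2 Reduction to a Covering Problem

A *$k$-gauge* is a continuous function $r:\mathcal P\times\Omega\to(0,\infty)$ such that, for each $P$, no $k+1$ of the balls $B(x,r_P(x))$ are pairwise disjoint.

A *family of size $N$* is a weakly continuous map from $\mathcal P$ to finite measures, possibly zero, supported on at most $N$ points. It has *dilation* $\Lambda$ for $r$ if
$$\operatorname{dist}(x,\operatorname{supp}\nu_P)\le\Lambda r_P(x)\qquad\text{for all }P\text{ and }x.$$
Adding two families takes the union of their supports. We omit the subscript $P$ when it is clear.

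We repeatedly use the following *averaging* step. For each $P_0$, we choose an object that remains valid in a neighborhood of $P_0$. We then combine these objects with a locally finite partition of unity $(\theta_\alpha)$ subordinate to the neighborhoods. Such a partition exists because $\mathcal P$ is metrizable.

**Lemma 6.** *Let $N_\alpha\subset\Omega$ be nonempty sets with $|N_\alpha|\le m\le k$, and let $\eta_P>0$ be continuous. Then*
$$r_P(x)^2=\eta_P^2+\frac{k+1}{k+1-m}\sum_\alpha\theta_\alpha(P)\operatorname{dist}(x,N_\alpha)^2$$
*defines a $k$-gauge.*

*Proof.* Given $k+1$ disjoint balls, each $N_\alpha$ misses at least $k+1-m$ of them. One ball $B(x,r(x))$ is therefore missed with total weight at least $(k+1-m)/(k+1)$. This gives $r(x)^2\ge\eta^2+r(x)^2$, a contradiction. $\square$

Choose an optimal $m$-word codebook for each $P_0$. Nearby, its error is at most twice optimal. Apply Lemma 6 with $k=\lfloor3m/2\rfloor$ and $\eta_P^2=\mathcal E^*(P,m)$. We obtain a $k$-gauge with
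$$\int r_P^2\,dP\le7\,\mathcal E^*(P,m).\tag{1}$$
After normalization, a family of size $K$ and dilation $\Lambda$ for this gauge is a stable $K$-rule with ratio at most $7\Lambda^2$.

### C.3 Contracting Connected Components

Let $r$ be any $k$-gauge. Fix an integer $D\ge1$, put $L=16D$, and define
$$h(x)=\min_{z\in\Omega}\big(r(z)+|x-z|/L\big),\qquad Z=\{(P,z):r_P(z)\le2h_P(z)\}.$$
The function $h$ is positive, jointly continuous, $1/L$-Lipschitz in $x$, and at most $r$.

Call $z$ *tight* if $r(z)=h(z)$. Call $z$ and $z'$ *adjacent* if $|z-z'|\le2h(z)+2h(z')$. For $Y\subset Z$, the *classes* of the section $Y_P$ are the connected components of its adjacency graph. We use three facts.

**(F1)** *Each $x$ has a tight $z$ with $h(z)\le r(x)$ and $|x-z|\le Lr(x)$.* Take a minimizer in the definition of $h(x)$. It is tight because $h(x)\le h(z)+|x-z|/L$.

**(F2)** *At most $k$ points of $Z_P$ are pairwise nonadjacent.* Their gauge balls are disjoint. Consequently, $Y_P$ has at most $k$ classes, and shortest paths in $Y_P$ have fewer than $2k$ steps.

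**(F3)** *A path of at most $2D$ steps from $z$ ends at distance less than $Lh(z)$.* Each step multiplies $h$ by at most $(L+2)/(L-2)$. Along the path, $h$ is therefore at most $e^{4/7}h(z)<2h(z)$, and each step is shorter than $8h(z)$.

**Lemma 7.** *Let $Y\subset Z$ be closed. Suppose $|z-z'|<Ah(z)$ whenever $z,z'$ lie in the same class. Then there is a continuous $u:Y\to\Omega$, constant on classes, with $|u(z)-z|<Ah(z)$.*

*Proof.* Fix $P_0$. Its classes $Y^j$ are finitely many and relatively open, hence compact. Pick $z^j\in Y^j$. Choose neighborhoods $O_j$ of $Y^j$ in $\Omega$ such that no adjacency joins different closures $\overline O_j$, and such that $|z-z^j|<Ah(z)$ on $\overline O_j$.

For $P$ near $P_0$, these properties persist, and $Y_P\subset\bigcup_jO_j$ because $Y$ is closed. The map equal to $z^j$ on $O_j$ is thus valid near $P_0$. Both requirements on $u$ are convex, so they survive averaging. $\square$

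Suppose $\omega\ge0$ is continuous on $\mathcal P\times\Omega$ and vanishes outside $Y$. Then
$$\nu_P=(u_P)_\#\big(\omega_P(z)\,dz\big)\tag{2}$$
is a family of size $k$. Its support contains $u(z)$ whenever $\omega(z)>0$.

In particular, take $D=k$, $Y=Z$, $A=L$ and $\omega=(2h-r)_+$. By (F1)–(F3),
$$\text{every }k\text{-gauge has a family of size }k\text{ and dilation }32k.\tag{3}$$

### C.4 Families with Small Dilation

**Lemma 8.** *Every $k$-gauge has:*

*(a) for each $0<\varepsilon\le1$, a family of size $Ck^{1+\varepsilon}d\log^2(2k)$ and dilation $C/\sqrt\varepsilon$;*

*(b) a family of size $Ckd+(Ck)^{3k}$ and dilation $C$.*

*Proof.* In (a), we may assume $\varepsilon\ge1/\log_2(2k)$, and we put $\Lambda=300/\sqrt\varepsilon$. In (b), put $\Lambda=35$. We use Section C.3 with $D=1$. The gauge may vary over arbitrarily many scales, so we first map the problem into a bounded ball at unit scale.

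**Step 1: Separating scales.** For $i\in\{1,2\}$, let $I_i=\bigcup_{j\in\mathbb Z}[i4^j,3i4^j]$. The interiors of these two sets cover $(0,\infty)$. Fix $i$ and set
$$Y=\{(P,z)\in Z:h(z)\in I_i\},\qquad \omega=(2h-r)_+\operatorname{dist}(h,\mathbb R\setminus I_i).$$
We will construct a family with an atom within $3\Lambda h(z)$ of every $z$ with $\omega(z)>0$. By (F1), the sum of the families for $i=1,2$ then has dilation $16+3\Lambda$.

On $Y$, let $g(z)$ be the left endpoint of the interval containing $h(z)$. It is continuous, and $g\le h\le3g$. The values of $h$ at adjacent points have ratio at most $9/7<4/3$. So adjacent points of $Y_P$ have the same $g$ and are within $12g$ of each other. By (F2) and Lemma 7 with $A=24k$, there is a continuous $u$, constant on classes, with $|u(z)-z|<72kg(z)$.

**Step 2: Mapping into a bounded ball.** Put $v=(u,g)\in\mathbb R^{d+1}$. We construct a continuous $\iota:Y\to\mathbb R^{d+1}$, constant on classes, with $|\iota|\le k$ and
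$$\langle\iota(z)-\iota(z'),v(z)-v(z')\rangle\ge|v(z)-v(z')|\quad\text{if }|v(z)-v(z')|\ge g(z)/2.\tag{4}$$

At $P_0$, let $v^j$ be the value of $v$ on class $j$. On the neighborhood $O_j$ from Lemma 7, use the constant
$$\iota^j=\sum_l\operatorname{sgn}(v^j-v^l),$$
where $\operatorname{sgn}x=x/|x|$ and $\operatorname{sgn}0=0$. The map $\operatorname{sgn}$ is monotone, being a subgradient of the norm. Keeping only the terms $l=j,j'$ gives
$$\langle\iota^j-\iota^{j'},v^j-v^{j'}\rangle\ge2|v^j-v^{j'}|.$$
As $P\to P_0$, compactness shows that $v_P$ approaches $v^j$ uniformly on $Y_P\cap O_j$. Near $P_0$, pairs with $v^j=v^{j'}$ therefore fail the condition in (4), and all other pairs satisfy its inequality. That inequality is linear in $\iota$, so it survives averaging.

Define $f=((z-u)/g,\,3\Lambda\iota):Y\to\mathbb R^{2d+1}$. Then $|f|\le R:=75k\Lambda$, and adjacent points have images within distance 12. Moreover,
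$$|f(z)-f(z')|\le2\Lambda\quad\Longrightarrow\quad|z-z'|\le3\Lambda h(z).\tag{5}$$
Indeed, the hypothesis gives $|\iota(z)-\iota(z')|<1$. By (4), $|v(z)-v(z')|<g(z)/2$. Hence $g(z')=g(z)$ and $|z-z'|\le2\Lambda g+g/2$.

**Step 3: A fractional cover.** Let $S$ be a 1-net of $B(0,R)$ with $|S|\le(3R)^{2d+1}$, and write $H_P=f_P(Y_P)$. At $P_0$, take a maximal pairwise nonadjacent subset of $Y_{P_0}$. It gives a list of $k$ points of $S$, with repetitions allowed, whose balls of radius 13 cover $H_{P_0}$. Radius 14 suffices for nearby $P$.

Average the uniform measures on these lists $S_\alpha$. We obtain a continuous $y_P\in\Delta(S)$ with
$$y_P(B(p,14))\ge1/k\qquad(p\in H_P).\tag{6}$$
We next construct a family $\nu'$ in $\mathbb R^{2d+1}$ with an atom at distance less than $\Lambda$ from each $p\in H_P$.

**Step 4(a): Kernel matching.** Define
$$\mu_0(x)=y(x)\min\{1,(2k\,y(B(x,28))-1)_+\},\qquad x\in S.$$
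This measure still satisfies (6). Each point $x$ in its support has $y(B(x,28))>1/(2k)$. A maximal disjoint collection of these balls shows that the support splits into at most $2k$ parts of diameter at most 112.

Give $\mathbb R^S$ the inner product induced by the Gaussian kernel
$$\kappa(x,x')=(2k)^{-\varepsilon|x-x'|^2/112^2},$$
and put $b=(2k)^{-1-\varepsilon}$. Write $\|\mu\|$ for the kernel norm and $|\mu|$ for total mass. By Cauchy–Schwarz over the parts,
$$\|\mu\|\ge\sqrt b\,|\mu|\qquad(0\le\mu\le\mu_0).\tag{7}$$

The simplex $\Delta(S)$ is the convex hull of $|S|$ unit vectors, so its Gaussian width is at most $\sqrt{2\log|S|}$. Lemmas 2 and 3 give a continuous $\sigma$ with
$$|\operatorname{supp}\sigma(\mu)|\le Cb^{-1}\log(2|S|),\qquad\|\sigma(\mu)-\mu\|\le\sqrt b\,|\mu|/5.$$
Here $\sigma$ is extended homogeneously to all nonnegative measures on $S$. For $\mu\ne0$, set
$$U(x)=\frac1{|\mu|}\int\kappa(x,\cdot)\,d\sigma(\mu),\qquad\mu^+=\mu\cdot\min\{1,(2-16U/b)_+\}.$$
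With $0^+=0$, the map $\mu\mapsto\mu^+$ is continuous. Since $\mu^+\le\mu$, and $U<b/8$ on the support of $\mu^+$,
$$\|\mu^+\|^2\le\langle\mu^+,\mu\rangle\le|\mu|\Big(\frac b8|\mu^+|+\frac{\sqrt b}5\|\mu^+\|\Big).$$
For $\mu\le\mu_0$, this and (7) yield $|\mu^+|\le(\frac18+\frac15)|\mu|\le|\mu|/2$.

Let $\mu_{j+1}=\mu_j^+$, $T=\lceil\log_2k\rceil+1$ and $\nu'=\sum_{j<T}\sigma(\mu_j)$. Then $|\mu_T|<1/k$. For each $p\in H_P$, some point of $B(p,14)$ must therefore lose mass at some step. At that point and step, $U>b/16\ge(2k)^{-6}$. So $\nu'$ has an atom within $14+112\sqrt{6/\varepsilon}<\Lambda$ of $p$.

Since $\log|S|\le Cd\log(2k)$, the size of $\nu'$ is at most $Ck^{1+\varepsilon}d\log^2(2k)$.

**Step 4(b): Moment matching.** Let $\Pi_\alpha$ be the orthogonal projection onto the span of $S_\alpha$. Put $M=\sum_\alpha\theta_\alpha\Pi_\alpha$, and let $Q$ be the positive part of the symmetric matrix $2M-I$. Then $Q$ is continuous in $P$, has norm at most 1, and has rank at most $2k$ because $\operatorname{tr}M\le k$.

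Checking eigenvalues gives $(I-Q)^2\preceq2(I-M)$. For $p\in H_P$ we have $\langle p,(I-M)p\rangle\le14^2$, so $|p-Qp|\le20$. By (6), the measure $Q_\#y$ gives mass at least $1/k$ to $B(p,34)$.

Apply Lemma 5 to $Q_\#y$ in $B(0,R)$, with $t=\min\{2k,2d+1\}$. A size of $Ckd+(Ck)^{3k}$ ensures $W_2(Q_\#y,\nu')<k^{-1/2}$. Hence $\nu'$ has an atom at distance less than 35 from $p$.

**Step 5: Mapping back.** For $w\in\mathbb R^{2d+1}$, consider the measure
$$\omega_P(z)\,(\Lambda-|f_P(z)-w|)_+\,dz$$
on $\Omega$. Let $J_P(w)$ be its mass, and let $x_P(w)$ be its mean when the mass is positive. Define
$$\nu_P=\int J_P(w)\,\delta_{x_P(w)}\,d\nu'_P(w).$$
For continuous $\varphi$, the function $J_P(w)\varphi(x_P(w))$, extended by zero, is jointly continuous and vanishes for $|w|\ge R+\Lambda$. So $\nu$ is a family whose size is at most that of $\nu'$.

Suppose $\omega(z)>0$. Choose an atom $w$ of $\nu'$ with $|f(z)-w|<\Lambda$. Then $J(w)>0$. By (5), every point contributing to $x(w)$ lies in $B(z,3\Lambda h(z))$, and so does $x(w)$. $\square$

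Lemma 8(a) and (1) prove Proposition 3(c).

### C.5 The Full Tradeoff

We use Lemma 8 to cover the long components at a coarse scale, and contract the remaining components. Let $r$ be the gauge in (1), so that $k=\lfloor3m/2\rfloor\le3K/4$.

Put $\lambda=1$ if $d\ge(Cm)^{6m}$, and $\lambda=\log(4m)$ otherwise. For $1\le q\le m$, every $2q$-gauge has a family of size $C_1qd\lambda^2$ and dilation $C\sqrt\lambda$, where $C_1\ge1$. This follows from Lemma 8(b) in the first case, and from Lemma 8(a) with $\varepsilon=1/\log_2(4q)$ in the second. Set
$$q=\min\Big\{m,\Big\lfloor\frac{K}{4C_1d\lambda^2}\Big\rfloor\Big\}.$$

By (3), we always have $\rho\le Cm^2$. This settles the case $K\le d$ without logarithms. It also settles the case $q=0$, where $m\le C\lambda^2\Gamma$. Assume now that $q\ge1$, so that $\Gamma=md/K$. We use Section C.3 with
$$D=\lceil2k/q\rceil\le C(1+\Gamma)\lambda^2.$$

Call $z\in Z_P$ *long* if its class in $Z_P$ contains some $z'$ with $|z-z'|\ge Lh(z)$. By (F2), a path of fewer than $2k$ steps witnesses this. Compactness then shows that the long pairs $(P,z)$ form a closed set.

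At $P_0$, choose a maximal set $N$ of long points whose mutual graph distances exceed $2D$. By (F3), each point of $N$ starts a shortest path of more than $2D$ steps. On each such path, take the vertices at even positions smaller than $D$. All these vertices are pairwise nonadjacent, so (F2) gives $|N|\le2k/D\le q$.

By maximality and (F3), each long $z$ satisfies $\operatorname{dist}(z,N)<Lh(z)$. By closedness, this remains true near $P_0$. If there are no long points, take $N$ to be any singleton.

Apply Lemma 6 to these sets, with $\eta_P=\min_x h_P(x)$ and with $(q,2q)$ in place of $(m,k)$. We obtain a $2q$-gauge $r'$ satisfying
$$r'(z)^2\le(1+2L^2)h(z)^2<4L^2h(z)^2\qquad\text{at every long }z.$$
The closed set $Y=\{(P,z)\in Z:r'(z)\ge2Lh(z)\}$ thus contains no long points, and Lemma 7 applies to it with $A=L$. Add the following two families:

- the family (2) with $\omega=(2h-r)_+(r'-2Lh)_+$, which has size $k$;
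- a family of size at most $K/4$ and dilation $C\sqrt\lambda$ for $r'$.

Their sum has size at most $K$. Let $z$ be tight. If $r'(z)>2Lh(z)$, the first family has an atom within $Lh(z)$ of $z$. Otherwise, the second has an atom within $CL\sqrt\lambda\,h(z)$. By (F1), the sum has dilation $CD\sqrt\lambda$ for $r$. Equation (1) now gives
$$\rho(m,K,d)\le CD^2\lambda\le C(1+\Gamma)^2\lambda^5,$$
which proves Proposition 3(b). $\square$

## D Limitations

The lower bounds are worst-case statements about deterministic continuous rules. They apply to each fixed seed of a continuous randomized rule, but not to its average over seeds. They do not cover rules that depend on the training history, or discontinuities caused by hard assignments and codeword resets. We do not claim that they explain collapse observed in experiments.

The upper bounds are existence results for the weighted codebooks of Definition 1, and they provide no running time or Lipschitz constant. The upper bound on the ratio assumes $K\ge2m$. We have not determined whether $K=O(md)$ gives an absolute constant ratio for all $m$ and $d$. We prove this for $d\ge(Cm)^{6m}$, and otherwise lose the factors stated in Proposition 3(b) and (c).
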